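# Attention with a matrix-valued step-size: collapse or divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Renormalized self-attention is a Frank–Wolfe scheme whose step-size is the matrix $(I_d+V)^{-1}V$, where $V$ is the value matrix. We ask for which $V$ the renormalization actually keeps tokens bounded. Among diagonalizable matrices with no eigenvalue in $(-\infty,0]$, it does so exactly for those with real spectrum. Any non-real eigenvalue makes some prompt diverge exponentially, at every positive temperature, under a constant positive-definite key-query matrix, which can be the identity if $V$ is normal. For a skew-symmetric perturbation of size $\varepsilon$ of $hI_d$, the worst-case growth exponent has order $\varepsilon^2$, and an open set of prompts diverges when $h>1$. For hardmax attention in the plane, the smallest number of tokens that can diverge has order $1/\varepsilon$. Negative-definite key-query matrices behave in the opposite way: near every $V$ with positive spectrum, all prompts collapse exponentially fast, uniformly in the temperature and in the number of tokens.

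## 1. Introduction

The forward pass of a Transformer (Vaswani et al., 2017) can be studied as a system of interacting particles, with depth in the role of time (Sander et al., 2022; Geshkovski et al., 2023). Left alone, these particles typically run off to infinity. A tractable substitute for layer normalization is to multiply them by $(I_d+V)^{-1}$ after each layer. Alcalde, Geshkovski and Ruiz-Balet (2026), henceforth AGR, observed that the resulting update is, at zero temperature, a Frank–Wolfe step preconditioned by the value matrix.

Their analysis concerns $V=hI_d$, for which the convex hull of the tokens shrinks. For other value matrices they give a simulation: when $V$ is the rotation by $\pi/4$, tokens still cluster and then collapse. This raises a question that comes before clustering: *for which value matrices does the renormalization normalize?* We find that:

- the dividing line is whether the spectrum of $V$ is real;
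- a small rotation in $V$ is harmless for negative-definite key-query weights, but can cause exponential divergence for positive-definite ones;
- at zero temperature in the plane, divergence first becomes possible when the number of tokens is of the order of the inverse rotation angle.

### 1.1 Setup

Let $B,V$ be real $d\times d$ matrices with $I_d+V$ invertible, and set $P=(I_d+V)^{-1}V$. The model of AGR is

$$x_i^{t+1}=x_i^t+P(m_i^t-x_i^t),\qquad m_i^t=\sum_{j=1}^n\frac{e^{\beta\langle Bx_i^t,x_j^t\rangle}}{\sum_{k=1}^n e^{\beta\langle Bx_i^t,x_k^t\rangle}}\,x_j^t. \tag{SA}$$

When $\beta=+\infty$, $m_i^t$ is the average of the points of $\{x_j^t\}_j$ that maximize $\langle Bx_i^t,\cdot\rangle$.

A trajectory *collapses* if all particles converge to the same point. It *diverges at rate* $\rho>1$ if, for some $c>0$,

$$\|x_i^t\|\ge c\rho^t\quad\text{and}\quad\|x_i^t-x_j^t\|\ge c\rho^t\qquad\text{for all }i\neq j\text{ and }t\ge0.$$

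### 1.2 Contributions and outline

- In **Section 2**, we recall why positive eigenvalues cannot produce exponential growth, and reduce non-real eigenvalues to a problem in the complex plane.
- In **Section 3**, we prove uniform exponential collapse for negative-definite key-query weights and matrix-valued step-sizes (*Theorem 3.1*). No relation between $B$ and $V$ is required.
- In **Section 4**, we show that every non-real eigenvalue produces a diverging trajectory (*Theorem 4.1*), which answers the question above (*Corollary 4.2*).
- In **Section 5**, we treat small rotations. We find the order of the growth exponent, construct open sets of diverging prompts (*Theorem 5.1*), and prove a matching lower bound on the number of tokens (*Theorem 5.2*).

Earlier work is discussed in **Appendix A**.

### 1.3 Notation

We write $\mathcal K^t=\mathrm{conv}\{x_i^t\}_i$ and $R^t=\max_i\|x_i^t\|$, and $\mathsf d(\mathcal K)$ for the diameter of $\mathcal K$. Matrices carry the operator norm, $B\succ0$ means symmetric positive definite, and $\mathrm i$ is the imaginary unit.

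## 2. Derivations

### 2.1 Positive eigenvalues

An eigenvalue $\lambda>0$ of $V$ gives an eigenvalue $\lambda/(1+\lambda)\in(0,1)$ of $P$, along which (SA) takes convex combinations. This maximum principle is known (Geshkovski et al., 2023; Pham et al., 2025), and yields the easy half of our dichotomy.

**Proposition 2.1 (Positive spectrum).** *Suppose all eigenvalues of $V$ are real and positive. Then $R^t\le C(1+t)^{d-1}R^0$, with $C$ depending only on $V$. If $V$ is diagonalizable, then $R^t\le CR^0$, and every trajectory with $\beta<+\infty$ collapses.*

The proof is in **Appendix B.1**.

### 2.2 Non-real eigenvalues

Suppose $V$ has an eigenvalue $\lambda$ with $\operatorname{Im}\lambda>0$. Then $V$ preserves a plane, which can be identified with $\mathbb C$ so that $V$ acts as multiplication by $\lambda$. Call $B\succ0$ *adapted* if $\langle Bz,w\rangle=\operatorname{Re}(\bar zw)$ on this plane. Adapted matrices always exist, and $I_d$ is adapted, for a suitable identification, when $V$ is normal.

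Particles starting in the plane remain there, and (SA) becomes

$$z_j^{t+1}=qz_j^t+pm_j^t,\qquad p=\frac{\lambda}{1+\lambda},\quad q=\frac1{1+\lambda}, \tag{1}$$

with scores $\operatorname{Re}(\bar z_jz_k)$. Note that $\operatorname{Im}p>0$.

## 3. Negative-definite key-query

Here the weights may depend on the layer, and $B^t$ need not be symmetric.

**Theorem 3.1 (Uniform collapse).** *Suppose all eigenvalues of $V$ are real and positive, and let $\nu\in(0,1]$. There exist $C,\delta>0$ and $\rho<1$, depending only on $V$ and $\nu$, such that the following holds. Assume that for all $t\ge0$ we have $\|V^t-V\|\le\delta$, $B^t\ne0$, and*

$$\langle B^tx,x\rangle\le-\nu\|B^t\|\,\|x\|^2\qquad\text{for all }x\in\mathbb R^d.$$

*Then, for every $n$ and every $\beta\in(0,+\infty]$, every trajectory of (SA) collapses, and*

$$\mathsf d(\mathcal K^t)\le C\rho^t\,\mathsf d(\mathcal K^0).$$

The proof is in **Appendix B.2**. The hulls are no longer nested, so we use induction on the dimension. If the width in an eigendirection did not decay, two opposite faces would each collapse to a resting point. Negative definiteness allows at most one such point.

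**Remark 3.2 (Scalar step-sizes).** The proof starts from the inequality $\langle B^t(x_i^t-x_j^t),m_i^t-m_j^t\rangle\ge0$. In the setting of AGR's Theorem 3.1, expanding a square shows that each layer multiplies the squared $(-B^t)$-diameter by at most $(1-\gamma^t)^2+(\gamma^t)^2$. For their step-size $\gamma^t=2/(t+2)$, this improves the energy bound from $O(t^{-1})$ to $O(t^{-4})$.

## 4. Positive-definite key-query

Our main result is the following.

**Theorem 4.1 (Divergence).** *Suppose $V$ has a non-real eigenvalue, and let $B\succ0$ be adapted. Then, for all sufficiently large $n$ and every $\beta\in(0,+\infty)$, some trajectory of (SA) with $n$ particles diverges at a rate $\rho_n>1$, where $\log\rho_n\sim2\pi^2/n^3$.*

The proof is in **Appendix B.3**. Together with Proposition 2.1, it gives the dichotomy.

**Corollary 4.2.** *Let $V$ be diagonalizable over $\mathbb C$, with no eigenvalue in $(-\infty,0]$, and let $\beta\in(0,+\infty)$. The following are equivalent.*

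1. *The spectrum of $V$ is real.*
2. *For every $B\succ0$ and every $n$, all trajectories are bounded.*
3. *For every $B\succ0$ and every $n$, all trajectories collapse.*

*If $V$ is normal, it suffices to test $B=I_d$. Without diagonalizability, (1) is equivalent to at most polynomial growth of all trajectories for every $B\succ0$.*

In particular, the collapse simulated by AGR for $B=I_2$, $\beta=10$ and the rotation by $\pi/4$ does not extend to all prompts.

The diverging particles lie near one turn of a logarithmic spiral. All of them attend to themselves, except the innermost, which also attends to the outermost. Because $P$ rotates its step, this particle is pushed outward and becomes the new outermost one. It then attracts the next particle, and the process repeats around the ring.

**Remark 4.3 (Frozen attention is stable).** For $B\succ0$, the kernel $e^{\beta\langle Bx,y\rangle}$ is positive semidefinite, so the attention matrix has eigenvalues $a\in[0,1]$. With this matrix frozen, (SA) is linear, with eigenvalues $(1+\lambda a)/(1+\lambda)$. When $\operatorname{Re}\lambda>0$, these have modulus less than $1$ except for the consensus mode $a=1$. The divergence is thus caused by the change of attention from layer to layer.

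## 5. How many tokens does it take?

Fix $h>0$ and a skew-symmetric matrix $S$ with $\|S\|=1$. In this section,

$$B=I_d,\qquad V=hI_d+\varepsilon S.$$

**Theorem 5.1 (Small rotations).** *There exist $c,C>0$ such that, for all sufficiently small $\varepsilon>0$, the following hold.*

1. *Every trajectory satisfies $R^t\le e^{C\varepsilon^2t}R^0$.*
2. *For $\beta=+\infty$ and some $n\le C/\varepsilon$, some trajectory without ties diverges at rate $e^{c\varepsilon^2}$.*
3. *Suppose $h>1$. For the same $n$ and every $\beta\in(0,+\infty]$, all trajectories starting in a nonempty open subset of $(\mathbb R^d)^n$ diverge at rate $e^{c\varepsilon^2}$. This remains true for layer-dependent parameters with $\beta^t\ge\beta$ and $(B^t,V^t)$ in a sufficiently small neighborhood of $(I_d,V)$.*

Here *without ties* means that each maximum in (SA) is attained at a single point, which is the generic case (AGR, Lemma 2.1). The proof is in **Appendix B.4**.

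In the plane, the number of tokens in (2) is optimal up to a constant factor.

**Theorem 5.2 (Short prompts are bounded).** *Let $d=2$ and $\beta=+\infty$. There exist $c,C>0$, depending only on $h$, such that if $n\le c/\varepsilon$, then every trajectory without ties satisfies*

$$\sup_{t\ge0}R^t\le(1+Cn\varepsilon^2)\,R^0 .$$

The proof is in **Appendix B.5**. Growth requires a wave that travels around the origin. We show that each advance of this wave by an angle of order $\varepsilon$ uses up a new particle.

**Remark 5.3 (No renormalization).** Let $d=2$, and let $x^t$ follow the unnormalized model $x_i^{t+1}=x_i^t+Vm_i^t$. Then $(I_2+V)^{-t}x^t$ follows (SA) with $\beta^t=\beta\|I_2+V\|^{2t}$. For $h>1$ and small $\varepsilon$, an open set of prompts therefore grows exponentially faster than $\|I_2+V\|^t$.

## 6. Concluding remarks

Reading the value matrix as a preconditioner is justified for the convex Frank–Wolfe objective, where collapse persists near every value matrix with positive spectrum. For the concave objective, an arbitrarily small rotation can destroy boundedness. The hardmax differential equation cannot show this effect, since a particle of maximal norm attends to itself and has zero velocity.

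Several questions remain. We obtain open sets of diverging prompts only for $h>1$, and make no claim about the measure of the prompts in Theorem 4.1. We do not treat key-query matrices far from the adapted ones. Finally, Theorem 5.2 is proved only for hardmax attention in the plane.

## A. Discussion and related work

**Self-attention dynamics.** The renormalization goes back to Geshkovski et al. (2023). They prove clustering of the rescaled tokens for $V=I_d$, and along the leading eigenspace for certain $V$ with a positive leading eigenvalue. Alcalde et al. (2025) and AGR analyze discrete-time hardmax attention with scalar value matrices.

Pham et al. (2025) prove monotonicity of distances in the unnormalized continuous-time model, assuming that a product of the key-query matrix and the inverse value matrix is symmetric and definite. We use the same convexity of the log-partition function, but Theorem 3.1 needs no such symmetry. For tokens normalized to the sphere, where boundedness is automatic, see Altafini (2026) and Li and Altafini (2026). We know of no earlier divergence result for (SA) with $B\succ0$ and $V$ near a positive multiple of the identity.

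**Cyclic pursuit.** Expanding spirals are classical for linear consensus with a rotated coupling (Pavone and Frazzoli, 2007; Ren, 2009). For pursuit along a directed $n$-cycle, the critical angle is $\pi/n$. That instability comes from non-real eigenvalues of a fixed directed graph, which attention with $B\succ0$ does not have (Remark 4.3). Section 5 shows that the same scaling nevertheless appears.

**Techniques.** Appendix B.3 uses the standard rescaling of a switching surface from the theory of regularized discontinuous systems. Appendix B.4 ends with a standard invariant-cone argument.

## B. Proofs

### B.1 Proof of Proposition 2.1

Choose a real basis in which $P$ is lower triangular, with diagonal entries $p_k\in(0,1)$. Let $M_k^t$ be the largest modulus of the $k$-th coordinate of a particle. Then

$$M_k^{t+1}\le M_k^t+C\sum_{l<k}M_l^t,$$

which gives the polynomial bound. If $P$ is diagonal, the sum is absent and the trajectory is bounded. For $\beta<+\infty$, all attention weights are then at least some $a>0$. The range of the $k$-th coordinate is thus a nested sequence of intervals, whose lengths contract by the factor $1-p_kna$. ∎

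### B.2 Proof of Theorem 3.1

**Step 1. Chains.** The vector $m_i^t$ is a subgradient, at $B^tx_i^t$, of the convex function $y\mapsto\beta^{-1}\log\sum_je^{\beta\langle y,x_j^t\rangle}$, or of $y\mapsto\max_j\langle y,x_j^t\rangle$ if $\beta=+\infty$. Hence $\langle B^t(x_i^t-x_j^t),m_i^t-m_j^t\rangle\ge0$. By the hypothesis on $B^t$ and Cauchy–Schwarz, any two pairs $(x,m)=(x_i^t,m_i^t)$ and $(x',m')=(x_j^t,m_j^t)$ satisfy

$$\nu\|x-x'\|\le\|m-x\|+\|m'-x'\|. \tag{2}$$

For compact convex sets, write $\mathcal K\to\mathcal K'$ if there is a nonempty compact $\Gamma\subset\mathcal K\times\mathcal K$, any two elements of which satisfy (2), such that

$$\mathcal K'=\mathrm{conv}\{x+P(m-x):(x,m)\in\Gamma\}.$$

A *chain* is a sequence $\mathcal K^0\to\mathcal K^1\to\cdots$. Chains are preserved by translations and dilations. They are also preserved by Hausdorff limits, as one sees by extracting limits of the sets $\Gamma$. Moreover, $\mathcal K'$ lies within distance $\|P\|\mathsf d(\mathcal K)$ of $\mathcal K$. So every sequence of chains with $0\in\mathcal K^0$ and bounded $\mathsf d(\mathcal K^0)$ has a subsequence that converges at each time.

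**Claim B.1.** *For every $P$-invariant subspace $W$, there is $T$ such that all chains in $W$ satisfy $\mathsf d(\mathcal K^T)\le\frac14\mathsf d(\mathcal K^0)$.*

We argue by induction on $\dim W$, the case $W=\{0\}$ being trivial. Choose a linear form $\ell$ of norm one on $W$ with $\ell\circ P=p\ell$ and $p\in(0,1)$. The claim holds on $\ker\ell$ and its translates, with some time $T_0$. Since

$$\ell(x+P(m-x))=(1-p)\ell(x)+p\ell(m), \tag{3}$$

the intervals $\ell(\mathcal K^t)$ are nested. Let $w^t$ be their lengths.

**Step 2. Thin sets contract.** There is $C_1$ such that

$$\mathsf d(\mathcal K^{T_0})\le\tfrac12\mathsf d(\mathcal K^0)+C_1w^0.$$

Otherwise we could find chains with $0\in\mathcal K^0$, $\mathsf d(\mathcal K^0)=1$, $\mathsf d(\mathcal K^{T_0})\ge\frac12$ and $w^0\to0$. A limit would contradict the claim on $\ker\ell$. Iterating gives

$$\mathsf d(\mathcal K^{s+kT_0})\le2^{-k}\mathsf d(\mathcal K^s)+2C_1w^s. \tag{4}$$

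In particular, $\mathsf d(\mathcal K^t)\le C_2\mathsf d(\mathcal K^0)$ for all $t$.

**Step 3. The width decays.** For every $\eta>0$, there is $T_1$ such that all chains satisfy $w^{T_1}\le\eta\,\mathsf d(\mathcal K^0)$. Otherwise, compactness gives an infinite chain with $\lim_tw^t>0$. Its diameters are bounded. Shifting time, translating and taking another limit, we obtain an infinite chain for which $\ell(\mathcal K^t)=[\ell_-,\ell_+]$ is constant, with $\ell_-<\ell_+$.

Let $\mathcal F_\pm^t=\mathcal K^t\cap\{\ell=\ell_\pm\}$. By (3), a pair in $\Gamma^t$ is sent to the level $\ell_\pm$ exactly when both of its entries lie in $\mathcal F^t_\pm$. Such pairs therefore exist, and they show that $\mathcal F_\pm^t\to\mathcal F_\pm^{t+1}$. By the induction hypothesis, $\mathsf d(\mathcal F_\pm^t)\to0$. Applying (2) to one pair from each face gives the contradiction

$$\nu(\ell_+-\ell_-)\le\mathsf d(\mathcal F_+^t)+\mathsf d(\mathcal F_-^t)\to0.$$

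Taking $\eta$ small, $s=T_1$ and $k$ large in (4) proves the claim.

**Step 4. Conclusion.** Take $W=\mathbb R^d$. By compactness again, $\mathsf d(\mathcal K^T)\le\frac12\mathsf d(\mathcal K^0)$ still holds if each step uses a matrix $P^t$ close enough to $P$. The hulls of a trajectory form such a chain, so their diameters decay exponentially. Since $\|x_i^{t+1}-x_i^t\|\le\|P^t\|\mathsf d(\mathcal K^t)$, the particles converge to a common point. ∎

### B.3 Proof of Theorem 4.1

We work with (1), and set $N=n-1$.

**Step 1. A spiral.**

**Claim B.2.** *For large $n$, there are $\mu\in\mathbb C$ with $|\mu|>1$, and $\vartheta\in(0,1)$, such that*

$$\mu^{N+1}=1+\vartheta p(\mu^N-1),\qquad\operatorname{Re}\mu^N=1,\qquad\operatorname{Re}\mu^k<1\quad(k<N,\ k\ne0). \tag{5}$$

*As $n\to\infty$, we have $\vartheta\to0$, $\mu^N\to1$ and $\log|\mu|\sim2\pi^2/n^3$.*

*Proof.* Let $\delta=2\pi/n$. For $x$ in a bounded real interval, put

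$$Y=\delta+x\delta^2,\qquad\phi=\frac{2\pi-Y}{N}=\delta+O(\delta^3),\qquad\mu=(\cos Y)^{-1/N}e^{\mathrm i\phi}.$$

Then $\mu^N=1-\mathrm i\tan Y$ and $\mu^{N+1}=1+\delta^2(\frac12-\mathrm ix)+O(\delta^3)$. Consequently,

$$\frac{\mu^{N+1}-1}{\mu^N-1}=\delta\Big(x+\frac{\mathrm i}2\Big)+O(\delta^2).$$

By the intermediate value theorem, this is a real multiple $\vartheta p$ of $p$ for some $x=\operatorname{Re}p/(2\operatorname{Im}p)+O(\delta)$. Then $\vartheta\sim\delta/(2\operatorname{Im}p)$.

It remains to check the inequalities. For $k<0$ they follow from $|\mu|>1$. For $k=1$, we have $\operatorname{Re}\mu=1-\delta^2/2+O(\delta^3)$. For $2\le k<N$, we have $k\phi\in(Y,2\pi-Y)$ and $|\mu|^k<1/\cos Y$. ∎

**Step 2. Resolving the tie.** By (5), the spiral $(1,\mu,\dots,\mu^N)$ reproduces itself if its first particle puts weight $\vartheta$ on the last and weight $1-\vartheta$ on itself, while the others stay fixed. To realize this weight, we use the corresponding score difference as a coordinate.

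A configuration $(z_0,\dots,z_N)$ is described, up to rotation, by $w_k=z_k/z_0$ and $r=1/(\beta|z_0|^2)$. Write $w_N=1+ry+\mathrm iv$ with $y,v$ real, and set

$$\xi=(w_1,\dots,w_{N-1},v,y,r),\qquad\Pi(\xi)=(w_1,\dots,w_N,r).$$

Let $a=e^y/(1+e^y)$. Let $\xi_*$ be the point where $w_k=\mu^k$, $v=\operatorname{Im}\mu^N\neq0$, $a=\vartheta$ and $r=0$.

The attention of particle $j$ to particle $k$ is proportional to

$$K_{jk}=\exp\big(\operatorname{Re}(\bar w_j(w_k-w_j))/r\big).$$

Thus $K_{jj}=1$ and $K_{0N}=e^y$. In every other case, the numerator in the exponent is negative at $\xi_*$, by (5). These other weights therefore extend smoothly by zero to $r\le0$.

Let $w_j'$ be the position of particle $j$ after one layer, divided by $z_0$. It is a smooth function of $\xi$ near $\xi_*$. On $\{r=0\}$, we have $w_0'=1+\mathrm iapv$ and $w_j'=w_j$ for $j\ge1$. After a cyclic relabeling, the new configuration is described by

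$$\Phi(\xi)=\Big(\frac{w_2'}{w_1'},\dots,\frac{w_N'}{w_1'},\frac{w_0'}{w_1'},\frac r{|w_1'|^2}\Big).$$

By (5), $\Phi(\xi_*)=\Pi(\xi_*)$.

The differential $D\Phi(\xi_*)$ is invertible for large $n$. Indeed, a vector in its kernel has $dr=0$, and annihilates the function $g=w_0'/w_N'=(1+\mathrm iapv)/(1+\mathrm iv)$. At $\xi_*$,

$$v\,\frac{\partial_vg}{\partial_ag}=\frac{ap-1}{p(1+\mathrm iv)}\longrightarrow-\frac1p\notin\mathbb R\qquad\text{as }n\to\infty.$$

Hence $da=dv=0$. The component $w_N/w_1$ then gives $dw_1=0$, and the remaining components give $dw_k=0$.

**Step 3. An exact trajectory.** We use the unstable manifold theorem in the following form (Hirsch et al., 1977, §5). Let $T$ be a smooth, possibly non-invertible map near a fixed point. Let $E^u$ be the spectral subspace of its differential for the eigenvalues of modulus greater than $1$. Then there is a $C^1$ disc through the fixed point, tangent to $E^u$, each point $\xi^0$ of which has a backward orbit, $T(\xi^{t+1})=\xi^t$, that stays near the fixed point and converges to it exponentially.

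Apply this to $T=\Phi^{-1}\circ\Pi$ at $\xi_*$. Since $dr\circ DT(\xi_*)=|\mu|^2\,dr$ and $|\mu|>1$, the form $dr$ does not vanish on $E^u$. We may therefore choose $\xi^0$ on the disc with $r>0$.

Its backward orbit satisfies $\Phi(\xi^t)=\Pi(\xi^{t+1})$, and $r$ remains positive along it. So it describes, up to rotation and relabeling, a forward trajectory of (1). Along this trajectory, $z_k^t/z_0^t\to\mu^k$ and $|z_0^{t+1}/z_0^t|\to|\mu|$ exponentially fast. It thus diverges at rate $\rho_n=|\mu|$. ∎

### B.4 Proof of Theorem 5.1

Put $b=1+h$. Part (1) follows from

$$\|I_d-P\|+\|P\|\le\frac{1+\sqrt{h^2+\varepsilon^2}}{b}\le1+\frac{\varepsilon^2}{2bh}.$$

**Step 1. Parameters.** Fix a large integer $N$ and a number $\alpha$ with

$$\frac{b^2}{2N}<\alpha<\min\Big\{\frac12,\frac{(b+1)^2}{2(N-1)}\Big\}. \tag{6}$$

If $h>1$, then $b<2h$, so we can also require $\alpha<bh/(N+b)$. Set $\tau=(N+b)\alpha+bh/2$. Then $\tau>bh/2$, and $\tau<3bh/2$ if $h>1$.

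Let $m$ be the integer nearest to $2\pi\tau/((N+b)\varepsilon)$, and put

$$\omega=e^{2\pi\mathrm i/m},\qquad\phi=\frac{2\pi}{m(N+b)},\qquad n=m(N+1).$$

Thus $\varepsilon=\tau\phi+O(\phi^2)$ and $n\le C/\varepsilon$.

For $\sigma\in[0,1]$ and $j\in\mathbb Z$, consider the equation

$$z^N\big(1+(b+\mathrm i\sigma\varepsilon)(z-1)\big)=\omega^j. \tag{7}$$

Its left side is injective on a fixed neighborhood of $1$. For $z=e^\zeta$, its logarithm equals $(N+b+\mathrm i\sigma\varepsilon)\zeta-\frac{bh}2\zeta^2+O(\varepsilon|\zeta|^2+|\zeta|^3)$. For bounded $j$, there is therefore a unique root near $1$. It is simple, and satisfies

$$\log z=\mathrm ij\phi+\frac{\sigma\tau j-bhj^2/2}{N+b}\,\phi^2+O(\phi^3). \tag{8}$$

Let $\mu$ be the root for $\sigma=j=1$, so that $\log\mu=\mathrm i\phi+\alpha\phi^2+O(\phi^3)$.

**Step 2. A spiral with $m$ arms.** In a plane on which $S$ acts as $\mathrm i$, place the particles

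$$e_{k,a}=\mu^k\omega^a,\qquad0\le k\le N,\quad a\in\mathbb Z/m\mathbb Z.$$

The score of $(k,a)$ for $(k+r,a+l)$, divided by its score for itself, is $\operatorname{Re}(\mu^r\omega^l)$. This is less than $1$ if $r\le0$ and $(r,l)\ne(0,0)$. For $1\le r\le N$,

$$\begin{aligned}\operatorname{Re}\mu^r&=1+\big(r\alpha-\tfrac12r^2\big)\phi^2+O(\phi^3),\\ \operatorname{Re}(\mu^r\omega^{-1})&=1+\big(r\alpha-\tfrac12(N+b-r)^2\big)\phi^2+O(\phi^3).\end{aligned}$$

Every other $l$ gives a larger angle, hence a smaller score, than $l=0$. By (6), particle $(0,a)$ has the unique target $(N,a-1)$, and every other particle is its own unique target.

One layer, followed by a relabeling, thus acts as the linear map

$$(Lx)_{k,a}=x_{k+1,a}\quad(k<N),\qquad(Lx)_{N,a}=(I_d-P)x_{0,a+1}+Px_{N,a}.$$

Equation (7) reads $\mu^{N+1}=q\omega+p\mu^N$, which says that $Le=\mu e$. This proves part (2).

**Step 3. A spectral gap.** Let $h>1$. Split $\mathbb R^d$ orthogonally into $H_0=\ker S$ and finitely many complex spaces $H_\sigma$ on which $S=\mathrm i\sigma$, with $0<\sigma\le1$. After a Fourier transform in $a$, the restriction of $L$ to $H_\sigma^n$ consists of companion matrices whose characteristic equations are (7).

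Let $z=1+u$ be a root with $|z|\ge1$. Then $2\operatorname{Re}u\ge-|u|^2$ and $|1+(b+\mathrm i\sigma\varepsilon)u|\le1$. Together these give $bh|u|^2\le2\varepsilon|u|$. Hence $z=1+O(\varepsilon)$, the index $j$ can be taken bounded, and (8) applies.

As $bh/2<\tau<3bh/2$, the quantity $\sigma\tau j-bhj^2/2$ is maximal only at $\sigma=j=1$. For small $\varepsilon$, we thus have an $L$-invariant splitting

$$(\mathbb R^d)^n=E\oplus E',\qquad E=\{(e_{k,a}v)_{k,a}:v\in H_1\},$$

and norms on the two factors such that $\|Lu\|=|\mu|\|u\|$ on $E$ and $\|Lu'\|\le\rho\|u'\|$ on $E'$, with $\rho<|\mu|$.

**Step 4. An invariant cone.** Consider the open set

$$\mathcal U=\{u+u':\ \|u'\|<\delta\|u\|,\ \|u\|>M\}.$$

Nonzero elements of $E$ are scaled isometric copies of $e$. For small $\delta$, all particle norms and mutual distances in $\mathcal U$ are therefore comparable to $\|u\|$. Also, each target from Step 2 wins by a margin of at least $g\|u\|^2$, for some $g>0$ and all $B^t$ near $I_d$.

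On $\mathcal U$, the relabeled layer thus differs from $L$ by at most $\delta'\|u\|$, where

$$\delta'=O\big(e^{-\beta gM^2}+\sup_t\|V^t-V\|\big).$$

Make $\delta'$ so small that $\rho\delta+\delta'<\delta(|\mu|-\delta')$ and $|\mu|-\delta'\ge|\mu|^{1/2}$. Then $\mathcal U$ is invariant, and each layer multiplies $\|u\|$ by at least $|\mu|^{1/2}\ge e^{c\varepsilon^2}$. ∎

### B.5 Proof of Theorem 5.2

We use (1) with $\lambda=h+\mathrm i\varepsilon$, and normalize $R^0=1$. Constants $c_0,C$, including those in $O(\cdot)$, depend only on $h$. We will choose large constants $K_1,K_2,K_3$ in this order, and then take $n\varepsilon$ small. Set

$$\sigma=K_1\varepsilon,\qquad\eta=K_3n\varepsilon^2,\qquad\psi=(1+h)K_3n\varepsilon.$$

Then $\sigma$ and $\psi$ are small, $\varepsilon^2\le\eta\le\varepsilon$, and $\sqrt\eta\le\psi$. We prove that $\log R^t\le\eta$ for all $t$.

**Step 1. Spiral coordinates.** Write $\log z=f(z)+\mathrm i\varphi(z)$, and define

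$$F=f+\frac{\varepsilon}{|\lambda|^2+h}\,\varphi,\qquad G=f-\frac{\varepsilon}{1+h}\,\varphi.$$

These are positive multiples of $\operatorname{Re}(p^{-1}\log z)$ and $\operatorname{Re}(q^{-1}\log z)$, respectively.

For a particle $x$, let $s_x$ be its target, $x^+=qx+ps_x$ its next position, and $D_x=f(s_x)-f(x)$. Since $x$ prefers $s_x$ to itself, the number $u=s_x/x-1$ has $\operatorname{Re}u\ge0$. Moreover, $e^{2D_x}-1=2\operatorname{Re}u+|u|^2$. For $D_x\le1$, with arguments continued along each step, we have

$$F(x^+)-F(x)\ge c_0D_x,\qquad G(s_x)-G(x^+)\ge c_0D_x. \tag{9}$$

To see this, integrate

$$\operatorname{Re}\frac u{1+ru}=\frac{\operatorname{Re}u+|u|^2\operatorname{Re}r}{|1+ru|^2}$$

over $\theta\in[0,1]$, with $r=\theta p$ for the first inequality and $r=p+\theta q$ for the second.

From $\operatorname{Re}(s_x/x)\ge1$ and a Taylor expansion, we also get

$$|\varphi(s_x)-\varphi(x)|^2\le2D_x,\qquad\varphi(x^+)-\varphi(x)=(\operatorname{Re}p)\big(\varphi(s_x)-\varphi(x)\big)+O(D_x). \tag{10}$$

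Finally, $x$ prefers $s_x$ to any particle $z$, so $|s_x|\ge|z|\cos(\varphi(z)-\varphi(x))$. If this angle is at most $1$, then

$$f(z)\le f(x)+D_x+(\varphi(z)-\varphi(x))^2. \tag{11}$$

**Step 2. Growth requires a traveling wave.** Suppose that $T$ is the first time at which some particle $y^T$ has $f(y^T)>\eta$. Going backward, let $x^t$ be the position at time $t$ of the particle that moves to $y^{t+1}$, and let $y^t$ be its target. Thus $y^{t+1}=qx^t+py^t$.

Let $t_0<T$ be the last time with $f(y^{t_0})\le0$, and rotate so that $\varphi(y^{t_0})=0$. Since $|p|+|q|=1+O(\varepsilon^2)$, we have

$$-C\eta\le f(x^t)\le f(y^t)\le\eta\qquad(t_0\le t<T).$$

Summing the second inequality in (9) gives

$$\frac{\varepsilon}{1+h}\,\varphi(y^\tau)\ge f(y^\tau)+c_0\sum_{t=t_0}^{\tau-1}D_{x^t}\qquad(t_0<\tau\le T). \tag{12}$$

In particular, $\varphi(y^\tau)\ge0$ throughout, and $\varphi(y^T)>\psi$.

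**Step 3. Marking particles.** Start at time $t_0$ with only $y^{t_0}$ marked. Marks are never removed. Let $a$ denote a marked particle of currently largest argument. At each time $t$, perform the following operations in order.

- (A) Mark $x^t$, if it is unmarked.
- (B) As long as $0<\varphi(s_a)-\varphi(a)\le K_2\varepsilon$, mark $s_a$, which becomes the new $a$.
- (C) Apply the layer.

Stop as soon as a single marking or a layer makes $\varphi(a)>\psi$. This happens by time $T$, because $y^t$ is marked at time $t$. There are at most $n$ markings in total.

Up to the stopping time, every marked particle has $F\ge-C\eta$. Indeed, this holds in (A) by Step 2 and (10), it passes from $a$ to $s_a$ in (B), and it is preserved in (C) by (9). We also have $f\le C\eta$ and $\varphi\le\psi+C\sqrt\eta$. Hence the marked particles, and the targets used in the operations, stay in the region

$$|f|\le C\eta,\qquad|\varphi|\le C\psi,$$

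where $\varphi$ is the principal argument. By (12) and (9), the following sums over the operations performed are bounded:

$$\sum_{\text{(A)}}D_{x^t}\le C\eta,\qquad\sum_{\text{(C)}}\ \sum_{x\text{ marked}}D_x\le Cn\eta. \tag{13}$$

**Step 4. A potential.** Set $E=f-\sigma\varphi$ and $U=\varphi-f$. With extrema taken over marked particles, define

$$\mathcal E=(1-\sigma)\max_x\varphi(x)-\max_xU(x)=E(a)+\min_x\big(U(a)-U(x)\big).$$

Then $\mathcal E\le E(a)$. Initially $\mathcal E\ge-C\eta$, and at the stopping time $\mathcal E\le C\eta-\sigma\psi$. We show that $\mathcal E$ cannot decrease this much.

Suppose a particle $z$ is marked. If $\varphi(z)\ge\varphi(a)$, the new potential is at least $\min\{\mathcal E,E(z)\}$. Otherwise it equals $\min\{\mathcal E,E(a)+U(a)-U(z)\}$. In particular, each marking in (B) lowers $\mathcal E$ by at most $\sigma K_2\varepsilon$.

For (A), write $x=x^t$ and $\Delta=|\varphi(a)-\varphi(x)|$. If $\varphi(x)<\varphi(a)$, then (11) gives

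$$U(a)-U(x)\ge\Delta-\Delta^2-D_x\ge-D_x.$$

Otherwise $\varphi(y^t)\le\varphi(a)\le\varphi(x)$, so $\Delta^2\le2D_x$ by (10). In this case (11) gives

$$E(x)\ge E(a)-3D_x-\sigma\sqrt{2D_x}.$$

By (13) and Cauchy–Schwarz, all markings together lower $\mathcal E$ by at most

$$C\eta+C\sigma\sqrt{n\eta}+\sigma K_2n\varepsilon. \tag{14}$$

**Step 5. The effect of a layer.** When (C) is performed, the angle $\varphi(s_a)-\varphi(a)$ is either nonpositive or larger than $K_2\varepsilon$. By (10), it is at most $2D_a/(K_2\varepsilon)$ in both cases. Now $E$ equals $F$ minus a positive multiple of $\varphi$, with coefficient at most $(K_1+C)\varepsilon$. For $K_2$ large in terms of $K_1$, and $\varepsilon$ small, (9) and (10) therefore yield

$$E(a^+)-E(a)\ge\tfrac{c_0}2D_a. \tag{15}$$

**Claim B.3.** *Every marked particle $x$ satisfies*

$$U(a^+)-U(x^+)\ge\min\{0,\,U(a)-U(x)\}-\tfrac{c_0}2D_a-C\varepsilon D_x.$$

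*Proof.* Put $w=a-x$ and $v=s_a-s_x$, so that $a^+-x^+=pv+qw$. The derivative of $U$ at $z$ in the direction $\zeta$ is $(\operatorname{Im}-\operatorname{Re})(\zeta/z)$.

If $\varphi(x)=\varphi(a)$, then $v=0$. Otherwise, the inequalities $\langle a,v\rangle\ge0\ge\langle x,v\rangle$ force $v=0$ or $\arg v\in[\varphi(x)+\frac\pi2,\varphi(a)+\frac\pi2]$. Since $\psi$ and $\arg p$ are small, $U$ does not decrease along the segment from $x^+$ to $x^++pv=a^+-qw$.

Next, compare the segment from $a^+-qw$ to $a^+$ with the segment from $x=a-w$ to $a$. Using $q=(1+h)^{-1}+O(\varepsilon)$ and $|a^+-a|=O(\sqrt{D_a})$, we obtain

$$U(a^+)-U(x^+)\ge\frac{U(a)-U(x)}{1+h}-C\big(\varepsilon+\sqrt{D_a}+|w|\big)|w|. \tag{16}$$

Let $\Delta_\varphi=\varphi(a)-\varphi(x)\ge0$ and $\Delta_f=f(a)-f(x)$, so that $|w|\le2(\Delta_\varphi+|\Delta_f|)$.

If $\Delta_f\le\Delta_\varphi/2$, then $U(a)-U(x)\ge|w|/6$. The right side of (16) is then nonnegative, because $\psi$ is small.

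If $\Delta_f>\Delta_\varphi/2$, then $|w|\le6\Delta_f\le C\varepsilon$, and (11) gives $D_x\ge\Delta_f-\Delta_\varphi^2\ge\Delta_f/2$. Hence $\varepsilon|w|+|w|^2\le C\varepsilon D_x$. The claim follows from (16) and Young's inequality applied to $\sqrt{D_a}\,|w|$. ∎

**Step 6. Conclusion.** After a layer, the potential is at least $E(a^+)+\min_x\big(U(a^+)-U(x^+)\big)$. By (15) and Claim B.3, the layer lowers $\mathcal E$ by at most $C\varepsilon\sum_{x\text{ marked}}D_x$. By (13), all layers together lower it by at most $Cn\varepsilon\eta\le C\eta$. Adding (14), we find

$$\sigma\psi\le C\eta+C\sigma\sqrt{n\eta}+\sigma K_2n\varepsilon.$$

Dividing by $\sigma\psi$ gives

$$1\le\frac C{K_1}+\frac C{\sqrt{K_3}}+\frac{K_2}{K_3}.$$

This is false if we take $K_1$ large, then $K_2$ as in Step 5, and then $K_3$ large. Hence $\log R^t\le K_3n\varepsilon^2$ for all $t$. ∎
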